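# On the pseudopolynomial complexity of separating cover inequalities of maximum depth

Claude

*Autonomous unpublished manuscript*

**Abstract** Catanzaro, Coniglio and Furini separate a cover inequality of maximum depth in $O(n^2\Phi)$ operations, where $n$ is the number of items and $\Phi$ is the capacity of the complemented knapsack constraint. We give two exact algorithms that are faster when $n$ is large compared with $\sqrt\Phi$. The first is deterministic and uses $O(n+\Phi^2\log\Phi)$ arithmetic operations. The second is randomized, always correct, and takes expected time $\tilde O(n+\Phi^{1.9995})$, where $\tilde O$ hides a polynomial in the bit lengths of $n$, of the capacity, and of a common denominator of the point to be separated. If this point satisfies the knapsack constraint, $\Phi$ can be replaced in both bounds by the largest item weight. The second algorithm combines a monotonicity property of parametric knapsack solutions with two methods for updating a dynamic programming table by fast $(\min,+)$-convolution.

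**Keywords** Knapsack Problem · Cover Inequalities · Cut Depth · Dynamic Programming · Min-Plus Convolution

## 1 Introduction

Cover inequalities have long been used as general-purpose cutting planes in 0-1 programming [7], although deciding whether a point violates one is $\mathcal{NP}$-hard [15]. A natural measure of the quality of a cut is its *depth*, the Euclidean distance between the point and the cutting hyperplane. Catanzaro, Coniglio and Furini [4] introduced the *Maximum-Depth Separation Problem* (MD-SP) for cover inequalities. Their main result is an $O(n^2\Phi)$ algorithm for a constraint with weights $w_1,\dots,w_n$ and capacity $c$, where $\Phi:=\sum_j w_j-c-1$. This bound is cubic when $n$ and $\Phi$ are comparable.

We are not aware of a later algorithm designed for the (MD-SP), but progress on the knapsack problem implies better bounds. The (MD-SP) maximizes a quasiconvex function of two linear forms. It therefore reduces to a parametric problem, as in [19], which can be solved by $O(\min\{n,\Phi\})$ knapsack computations [9, 10].

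Alman and Vassilevska Williams [2] recently gave a truly subquadratic algorithm for $(\min,+)$-convolution, and an algorithm of Liu lowers the exponent to $1.834$ (see [21]). With the reduction from knapsack to convolution in [8], the parametric approach solves the (MD-SP) in time $\tilde O(n+\Phi^{2.834})$ for polynomially bounded data. With the algorithms of [6, 21], it takes time $\tilde O(n^2+n\,w_{\max}^{1.835})$, where $w_{\max}$ is the largest weight. Each of these methods pays a full factor for the number of possible cover cardinalities.

In this work, we avoid most of that factor. Our bounds depend on a parameter $B$ that is $O(\min\{\Phi+1,c\})$ for every point, and $O(w_{\max})$ for every point satisfying the knapsack constraint. The main result (see Section 6) is that the (MD-SP) can be solved

- deterministically, in $O(n+B\min\{n^2,B\log B\})$ arithmetic operations;
- by a Las Vegas algorithm, in expected time $\tilde O(n+B^{1.9995})$, where $\tilde O$ hides a polynomial in the bit lengths of $n$, $c$, and a common denominator of the point.

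The exponent of the capacity thus drops from $2.834$ to below $2$. At the points that arise in a cutting-plane method, the capacity can be replaced by the largest weight. When $B$ is comparable to $\Phi$ and $n$ is much smaller than $\sqrt\Phi$, we only match the bound of [4].

The deterministic bound (see Section 3) is an elementary combination of known techniques. Going below it is harder, because every dyadic range of weights can cost $B^2$ operations. For the light items, we show that the relevant solutions visit only a small part of the dynamic programming table (see Section 4). For the heavy items, we show how to update the whole table faster (see Section 5). Section 7 extends the results to the Point-to-Hyperplane Distance Knapsack Problem of [4], for positive weights and a fixed finite norm.

## 2 On the maximum-depth cover inequalities and the cardinality hull

Let $N:=\{1,\dots,n\}$, and write $w(S):=\sum_{j\in S}w_j$, and similarly for other vectors. The weights and the capacity are integers with $1\le w_j\le c<w(N)$. (Items of weight zero belong to no minimal cover and can be deleted.)

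A *cover* is a set $C\subseteq N$ with $w(C)\ge c+1$. Given a rational point $\bar y\in[0,1]^n$, let $q_j:=1-\bar y_j$. The inequality $\sum_{j\in C}y_j\le|C|-1$ has violation $1-q(C)$ at $\bar y$. The problem is to find a cover attaining

$$\max\left\{\frac{1-q(C)}{\sqrt{|C|}}:\ w(C)\ge c+1,\quad q(C)<1\right\},\tag{MD-SP}$$

or to report that none exists. Let $\eta:=\lceil\max\{0,\sum_jw_j\bar y_j-c\}\rceil$, which is zero if $\bar y$ satisfies the knapsack constraint. We set

$$B:=\max\bigl\{2,\ \min\{\Phi,\ 2c,\ 2(w_{\max}+\eta)\}\bigr\}.\tag{1}$$

Bounds written with $O$ count arithmetic operations and comparisons. For bounds written with $\tilde O$, the point is given over a common denominator and the profits are scaled to integers. The notation $\tilde O$ hides a polynomial in the bit length of the integers involved, including $n$ and $c$.

We work with the following auxiliary problem.

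**Cardinality Hull Problem (CHP).** We are given items with weights $w_j\in\{1,\dots,B\}$ and profits $p_j$ of any sign, and a table $e(0),\dots,e(B)$ whose entries may be $-\infty$. A set $S$ with $w(S)\le B$ has value

$$f(S):=p(S)+e(B-w(S)),$$

and is *feasible* if this value is finite. Let $P(k)$ be the largest value of a feasible set of $k$ items. The point $(k,P(k))$ is a *vertex* if, for some $\mu\in\mathbb R$, $k$ is the unique maximizer of $P(k)+\mu k$. The task is to list points $(|S|,f(S))$ of feasible sets, at most one for each cardinality, so that every vertex is included.

In all our algorithms, each computed entry keeps a pointer to the entry it was derived from. The set behind any one listed point can then be recovered by backtracking.

**Proposition 1** *The (MD-SP) reduces, in $O(n+B)$ operations, to at most two instances of the CHP with capacity $B$ and at most $n$ items.*

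*Proof* We distinguish three cases, one of which applies by (1). Items heavier than $B$ are omitted from the instances we construct.

*Case $B\ge\Phi$.* Let $p:=q$. Set $e(s):=0$ if $B-s\le\Phi$, and $e(s):=-\infty$ otherwise. The feasible sets are the complements of the covers.

*Case $B=2c$.* Let $p:=-q$. Set $e(s):=0$ if $B-s\ge c+1$, and $e(s):=-\infty$ otherwise. The feasible sets are the covers of weight at most $2c$. An optimal cover is among them, because it is minimal [4, Proposition 1].

*Case $B=2(w_{\max}+\eta)$.* Let $H:=\{j:q_j<1/2\}$. A violated cover $C$ contains at most one item outside $H$. Moreover, $S:=H\setminus C$ satisfies

$$\tfrac12w(S)\le\sum_{j\notin C}w_j\bar y_j\le c+\eta-w(C)+\sum_{j\in C}w_jq_j\le\eta+w_{\max},$$

so that $w(S)\le B$. We build two instances with item set $H$ and profits $q$. The first represents the covers $H\setminus S$. It has $e(s):=0$ if $w(H)-(B-s)\ge c+1$, and $e(s):=-\infty$ otherwise. The second represents, for each $S$, a best cover of the form $(H\setminus S)\cup\{i\}$ with $i\notin H$. It has

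$$e(s):=\max\{-q_i:\ i\notin H,\ \ w_i+w(H)-(B-s)\ge c+1\}.$$

This table is computed in $O(n+B)$ operations by taking suffix maxima over the weights.

In each instance, a feasible set $S$ represents a cover of violation $v_0+f(S)$ and cardinality $k_0\pm|S|\ge1$. The constants $v_0,k_0$ and the sign depend only on the instance. If a violated cover exists, then some instance represents one of maximum depth $\lambda>0$. The function

$$(k,z)\mapsto v_0+z-\lambda\sqrt{k_0\pm k}$$

is convex and increasing in $z$. Its maximum over the points $(|S|,f(S))$ of that instance, which is zero, is therefore attained at a vertex. It thus suffices to compare the squared depths of the listed points with positive violation. □

## 3 A near-quadratic dynamic programming algorithm

For each weight $u$, we keep at most $\lfloor B/u\rfloor$ items, the most profitable ones, and sort them. This does not change $P$. Let $\varphi_u(i)$ be the total profit of the best $i$ items of weight $u$. The sequence $\varphi_u$ is concave.

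We use the following standard consequence of the SMAWK algorithm [1], applied to knapsack problems in [3, 14].

**Fact 1** *Let $\varphi(0),\dots,\varphi(b)$ be concave, let $I$ and $T$ be sorted sets of integers, and let $h$ be a function on $I$. The values $\max\{h(i)+\varphi(t-i): i\in I,\ 0\le t-i\le b\}$, for all $t\in T$, can be computed in $O(|I|+|T|)$ operations.*

For $0\le s\le B$, let $F_u(k,s)$ be the maximum of $p(S)+e(s-w(S))$ over the sets $S$ of $k$ items, each of weight at least $u$, with $w(S)\le s$. For $u>B$, the only nontrivial row is $F_u(0,\cdot)=e$. We have $P(k)=F_1(k,B)$ and

$$F_u(k,s)=\max_i\bigl\{F_{u+1}(k-i,\,s-iu)+\varphi_u(i)\bigr\}.\tag{2}$$

Processing the weights in decreasing order keeps these tables small.

**Proposition 2** *All the values $P(k)$ can be computed in $O(n+B\min\{n^2,B\log B\})$ operations.*

*Proof* Bucketing the items and selecting those to keep takes $O(n+B)$ operations. The table $F_u$ can be finite only for $k\le\min\{n,B/u\}$. Apply Fact 1 to (2) on each line of direction $(1,u)$. The step for weight $u$ then costs $O(B\min\{n,B/u\})$, which also covers sorting the items of that weight. Summing over the weights that occur gives both $O(n^2B)$ and $O(B^2\log B)$. □

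## 4 On the nature of the vertices of the cardinality hull

For small $u$, the table $F_u$ can itself have about $B^2$ entries. In this section, we show that few of them are needed.

Call a feasible set *$\mu$-optimal* if it maximizes $f(S)+\mu|S|$. Let $w_{\le v}(S)$ be the total weight of the items of $S$ that weigh at most $v$, and let $r:=\lceil\sqrt B\rceil$. The next proposition states that these quantities are nearly monotone in $\mu$, whatever the table $e$ is.

**Proposition 3** *Let $\mu<\mu'$, let $S$ be $\mu$-optimal, and let $S'$ be $\mu'$-optimal. For every integer $v\ge0$,*

$$w_{\le v}(S)\le w_{\le v}(S')+3rv.$$

*Proof* The claim is trivial for $v=0$ and for $v>r$, so assume $1\le v\le r$. Let $A:=S'\setminus S$ and $R:=S\setminus S'$. We first show that any $A'\subseteq A$ and $R'\subseteq R$ with $w(A')=w(R')$ satisfy

$$0\le|A'|-|R'|\le|A|-|R|.\tag{3}$$

Let $T:=(S\setminus R')\cup A'$ and $T':=(S'\setminus A')\cup R'$. These sets have the same weights as $S$ and $S'$, respectively. Hence $f(T)+f(T')=f(S)+f(S')$ and $|T|+|T'|=|S|+|S'|$. Compare $T$ with $S$ at $\mu$, compare $T'$ with $S'$ at $\mu'$, and add the two inequalities. This gives $|T|\ge|S|$. Exchanging the roles of $T$ and $T'$ gives $|T'|\ge|S|$. Together these are (3).

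We also need a classical pigeonhole argument, used for knapsack proximity in, e.g., [20].

($*$) *Given $b$ integers in $[1,a]$ and $a$ integers in $[1,b]$, some nonempty subcollections of the two have equal sums.*

To see this, assume by symmetry that the first total is at most the second. Match each of the $b+1$ prefixes of the first collection with the shortest prefix of the second whose sum is at least as large. The excesses lie in $\{0,\dots,b-1\}$, so two of them agree. Subtracting the corresponding prefixes proves ($*$).

Split $A$ into $A_1,A_2,A_3$, with weights in $[1,v]$, $(v,r]$ and $(r,B]$, respectively. Then $|A_3|\le r$. Let $R_1$ consist of the items of $R$ of weight at most $v$. We must show that $w(R_1)-w(A_1)\le3rv$.

This is clear if $|R_1|<r$, so assume $|R_1|\ge r$. Then $|A_2|<v$. Otherwise, ($*$) would give nonempty $A'\subseteq A_2$ and $R'\subseteq R_1$ of equal weight. These would satisfy $|A'|<|R'|$, contradicting (3).

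Now take an inclusion-wise maximal pair $A'\subseteq A_1$, $R'\subseteq R_1$ of equal weight. By ($*$), either $|R_1\setminus R'|<v$ or $|A_1\setminus A'|<v$. In the second case, (3) yields

$$|R_1\setminus R'|\le|A\setminus A'|\le v+v+r\le3r.$$

In both cases, $w(R_1)-w(A_1)\le w(R_1\setminus R')\le3rv$. □

We use this property to complete the dynamic program once the heavy items have been processed.

**Proposition 4** *Let $W$ be an integer with $B^{1/3}\le W\le r$. Given $F_W$, the CHP with integer data can be solved deterministically in time $\tilde O(B^{3/2}W)$.*

*Proof* Let $V$ be an integer upper bound on $|f(S)|$ over the feasible sets. The breakpoints of $\mu\mapsto\max_k\{P(k)+\mu k\}$ lie in $[-2V,2V]$ and have denominators at most $B$. Every vertex is therefore the unique maximizer at some multiple of $1/(2B^2)$ in $[-2V-1,2V+1]$. We call these multiples *grid points*.

To *probe* a grid point $\mu$, compute $\max_k\{F_W(k,s)+\mu k\}$ for all $s$. Then add the weights below $W$ by Fact 1, with all profits increased by $\mu$. This takes $O(B^2/W+BW)=O(B^2/W)$ operations. It either produces a $\mu$-optimal set $S_\mu$ or shows that no set is feasible, in which case we stop.

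*Partitioning the grid.* For $1\le v\le B$, let $\theta_v$ be $\min\{1/v,W/v^2\}$ rounded up to a power of two. Define

$$\Pi(S):=\sum_{v=1}^B\theta_v\,w_{\le v}(S),\qquad\Lambda:=3r\sum_{v=1}^Bv\,\theta_v .$$

Then $0\le\Pi(S)=O(B\log B)$ and $3rW\le\Lambda=O(rW\log B)$. By Proposition 3, $\Pi(S_{\mu'})\ge\Pi(S_\mu)-\Lambda$ whenever $\mu\le\mu'$.

Start with the whole range and probe its endpoints. If an interval $[\mu^-,\mu^+]$ has an interior grid point and $\Pi(S_{\mu^+})-\Pi(S_{\mu^-})>2\Lambda$, probe a middle grid point and recurse on the two halves.

Consider the intervals that are split at one depth of the recursion. The potential $\Pi$ rises by more than $2\Lambda$ across each of them, and falls by at most $\Lambda$ between consecutive ones. Hence there are $O(B\log B/\Lambda)$ of them. The depth is $O(\log(B(V+1)))$, so the final partition has $\nu=\tilde O(B/\Lambda)$ intervals. All probes together cost $\tilde O(B^{5/2}/W^2)$, which is $\tilde O(B^{3/2}W)$ because $W\ge B^{1/3}$.

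*Restricting the states.* Fix a final interval that has an interior grid point. Let $S^-$ and $S^+$ be the sets found at its endpoints, and let $S$ be optimal at an interior grid point. Define

$$\Delta_v:=w_{\le v}(S^+)-w_{\le v}(S^-)+6rv\ \ge0.$$

Proposition 3 gives

$$0\le w_{\le v}(S)-w_{\le v}(S^-)+3rv\le\Delta_v .\tag{4}$$

Since the interval was not split, $\sum_v\theta_v\Delta_v\le4\Lambda$. It follows that

$$\sum_{v=1}^B\theta_v\,\bigl|w_{\le v}(S)-w_{\le v}(S^-)\bigr|\le5\Lambda.\tag{5}$$

In the table $F_u$, the set $S$ visits the state $(k,s)$, where $k$ counts its items of weight at least $u$ and $s=B-w_{\le u-1}(S)$. Checking the contribution of each item gives the identity

$$k+\frac{B-s}{u}=\sum_{v=u}^B\frac{w_{\le v}(S)}{v(v+1)}+\frac{w(S)}{B+1}.\tag{6}$$

For $u\le W$ and $v\ge u$, we have $1/(v(v+1))\le\theta_v/u$. By (5), the left-hand side of (6) is therefore within $5\Lambda/u+1$ of the corresponding quantity for $S^-$. By (4), $s$ lies in a known range of $\Delta_{u-1}+1$ integers.

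These two conditions define a set $Z_u$ of $O((\Delta_{u-1}+1)\Lambda/u)$ states, which depends only on $S^-$ and $S^+$. We run recursion (2) on $Z_W,Z_{W-1},\dots,Z_1$ alone, starting from the entries of $F_W$. Every finite value obtained at a final state $(k,B)$ is the value of a feasible set, and the value at $(|S|,B)$ is at least $f(S)$. The probes and the restricted recursions thus find every vertex.

*Running time.* After sorting the states along the lines of direction $(1,u)$, Fact 1 performs one step in time $\tilde O(|Z_{u+1}|+|Z_u|)$. The sum of $\Delta_{u-1}+1$ over all final intervals telescopes, and is at most $B+6ru\nu$. The total time is

$$\tilde O\left(\sum_{u=1}^W\frac{\Lambda}{u}\,(B+ru\nu)\right)=\tilde O(\Lambda B+\Lambda\nu rW)=\tilde O(B^{3/2}W).\qquad\square$$

## 5 Adding the heavy items by convolution

It remains to compute $F_W$. We describe the updates for a one-dimensional array $g$ with positions $0,\dots,M-1$ and entries in $\mathbb Z\cup\{-\infty\}$. Each item has a positive integer *step* $a_j$ and an integer profit $p_j$. Adding a set $J$ of items means computing, for $0\le t<M$,

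$$(g\oplus J)(t):=\max\{g(s)+p(X):\ s\ge 0,\ X\subseteq J,\ s+a(X)=t\}.$$

A pair $(s,X)$ attaining this maximum is *optimal for $t$*.

We use the following result with a constant $\varepsilon\in(0,1]$. The first truly subquadratic bound, for polynomially bounded entries, is due to [2]. Liu's algorithm gives the form below with $\varepsilon=0.166$; see [21, Section 1.1 and Lemma 3.9].

**Fact 2** *The $(\min,+)$-convolution of two integer sequences of length $m$ can be computed deterministically in time $\tilde O(m^{2-\varepsilon})$, with polynomial dependence on the bit length of the entries.*

Infinite entries are simulated by large integers, and maxima by changing signs. By cutting into blocks, an array of length $M$ can be convolved with one supported on $m\le M$ consecutive positions in time $\tilde O(Mm^{1-\varepsilon})$.

### 5.1 Items with distinct steps

We regard item $j$ as the point $(a_j,p_j)$ in the plane. The next lemma says that an optimal set is close to a half-plane. It is a fixed-cardinality analogue of the proximity bounds in [5, 13], with a weaker exponent that allows a short proof.

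**Lemma 1** *Suppose that the steps are distinct and lie among $D$ consecutive integers. Let $X$ be the unique most profitable set among those with its cardinality and total step. Then there is a nonvertical line such that, with $O(D^{2/3})$ exceptions, the items in $X$ lie on or above it and the other items lie on or below it.*

*Proof* Since the cardinality is fixed, we may translate the steps into $[0,D)$. Let $y$ be an optimal vertex of

$$\max\Bigl\{\sum_jp_jy_j:\ \sum_jy_j=|X|,\ \ \sum_ja_jy_j=a(X),\ \ 0\le y\le1\Bigr\}.$$

It has at most two fractional coordinates. By duality, there is a line such that the items with $y_j>0$ lie on or above it and those with $y_j<1$ lie on or below it. Every exception belongs to $A:=\{j\notin X:y_j=1\}$ or to $R:=\{j\in X:y_j=0\}$.

No nonempty subsets of $A$ and $R$ have the same cardinality and the same total step. Indeed, exchanging them would not decrease the profit of $X$. After deleting at most one item, we have $|A|=|R|=:h$ and $|a(A)-a(R)|\le3D$. We show that these properties force $h=O(D^{2/3})$. We may assume $h\ge4$.

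Pair the items of $A$ with those of $R$. The *difference* of a pair is its $A$-step minus its $R$-step. By symmetry, assume that at least $h/2$ differences are positive. Let $t:=\lfloor\sqrt h/2\rfloor$. Sort the positive pairs by their $A$-steps, and form $t$ consecutive groups of $2t$ pairs each. In at least $t/2$ groups, the $A$-steps span at most $2D/t$. Call these groups *narrow*. Fix any order of the negative pairs.

For a narrow group, take all earlier groups and the first $t$ pairs of this group. Add the shortest prefix of the negative pairs that makes the total difference at most $3D$. Such a prefix exists, and the resulting total is nonnegative.

Now vary the $t$ chosen $A$-items of the group, leaving everything else fixed. Passing from the lowest $t$ to the highest $t$, by moving one item up one place at a time, gives $t^2+1$ selections. Their total differences are distinct and lie in $[0,5D]$.

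Every selection has equally many items in $A$ and in $R$. Selections from different groups are strictly nested, because the negative prefix can only grow from one group to the next. Their total differences are thus also distinct, as otherwise their set difference would be a forbidden exchange. Hence $t^3/2\le5D+1$. □

We combine the lemma with Matoušek's partition theorem [17] and the Loomis–Whitney inequality [16].

**Fact 3** *Given at most $m$ points in the plane and $1\le G\le m$, one can partition them in time $\tilde O(m^2)$ into $O(G)$ pieces of $O(m/G)$ points each, so that, for every line, only $O(\sqrt G)$ pieces have points strictly on both sides of it.*

**Fact 4** *Let $\mathcal F$ be a finite set of $d$-tuples, and let $\mathcal F_{-l}$ be its projection obtained by deleting coordinate $l$. Then $|\mathcal F|^{d-1}\le\prod_l|\mathcal F_{-l}|$.*

Fact 4 will show that, when a random batch of items is added, almost every entry of the array has exactly one useful extension. This is a leave-one-out argument in the spirit of [11]. Random item orders have been used for knapsack problems in a different way, through concentration, in [12].

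**Proposition 5** *If the steps in $J$ are distinct and lie among $D\le M$ consecutive integers, then a Las Vegas algorithm computes $g\oplus J$ in expected time $\tilde O(MD^{1-\varepsilon/15})$.*

*Proof* Replace each $-\infty$ by an integer so negative that the entries derived from it can be recognized at the end. Let $\zeta:=MD^4$. Multiply all entries and profits by $D\zeta+1$, and add to each profit an independent uniform integer from $\{1,\dots,\zeta\}$. Dividing the final array by $D\zeta+1$ and rounding down undoes this perturbation.

Let $m:=\lceil D^{1/5}\rceil$ and $G:=\lceil m^{2\varepsilon/3}\rceil$. Divide $J$ into $O(D/m)$ *batches*, each with steps among $m$ consecutive integers. The subsets of a batch have $O(m^3)$ different total steps. In $O(m^4)$ operations per batch, we list a most profitable subset for each total. We also partition each batch into pieces by Fact 3, and store the total step and profit of each piece. The batches are then added in uniformly random order.

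*Adding one batch.* Let $g$ now denote the current array and $J'$ the next batch. For each position $s$, define

$$L(s):=\{j\in J':\ s\ge a_j,\ \ g(s-a_j)+p_j>g(s)\},$$
$$U(s):=\{j\in J':\ s+a_j<M,\ \ g(s)+p_j\ge g(s+a_j)\}.$$

Every optimal pair $(s,X)$ for $g\oplus J'$ satisfies

$$L(s)\subseteq X\subseteq U(s).\tag{7}$$

Otherwise, $(s-a_j,X\cup\{j\})$ or $(s+a_j,X\setminus\{j\})$ would be better for some $j$.

A piece $Y$ is *settled at $s$* if $Y\subseteq L(s)$ or $Y\cap U(s)=\emptyset$. These conditions are, respectively,

$$\min_{j\in Y}\{g(s-a_j)+p_j\}>g(s)\qquad\text{and}\qquad\min_{j\in Y}\{g(s+a_j)-p_j\}>g(s),$$

where $g$ is read as $-\infty$ to the left of the array and as $+\infty$ to its right. Two convolutions per piece decide them for all $s$.

At each position $s$, we scan the items of the unsettled pieces. This finds every item of $U(s)\setminus L(s)$. There are two cases.

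- If such an item exists, we call $s$ *ambiguous* and try all $O(m^3)$ listed subsets from $s$.
- Otherwise, we try a single subset. It consists of the pieces contained in $L(s)$ and the scanned items that belong to $L(s)$.

In the second case, any optimal pair $(s,X)$ has $X=L(s)=U(s)$ by (7), and this is the subset we try. Keeping the best candidate for each target therefore gives $g\oplus J'$ exactly, for every outcome of the random choices.

*Regular stages.* Call stage $i$ *regular* if both of the following hold.

(a) No three of the points $(a_j,p_j)$ are collinear. Moreover, every $t$ has a unique optimal pair $(s_t,X_t)$ with respect to the initial array and the union of the first $i$ batches.

(b) The current array and the $i$-th batch satisfy no equality $g(s)+p_j=g(s+a_j)$.

As in the isolation lemma [18], fix all perturbations except that of item $j$. For a given $t$, at most one of its values produces a tie between the best pair containing $j$ and the best pair avoiding $j$. Similarly, each collinearity and each equality in (b) has probability at most $1/\zeta$. A stage is thus irregular with probability at most $(2MD+D^3)/\zeta=O(1/D)$. Apart from the convolutions, any stage costs $O(Mm^3)$. The irregular stages therefore contribute $O(Mm^3)$ in total expectation.

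*Few positions are ambiguous.* Condition on the perturbation and on the unordered set of the first $i$ batches, and suppose that (a) holds. The last batch is uniformly distributed among these $i$ batches.

Let $\mathcal F$ consist of the $M$ tuples formed by $s_t$ and the intersections of $X_t$ with the $i$ batches. They are distinct, since each determines its $t$. The projection that deletes $s_t$ has at most $M$ elements. Fact 4 and the arithmetic–geometric mean inequality then give

$$\frac1i\sum_{l=1}^i|\mathcal F_{-l}|\ \ge\ M^{1-1/i}\ \ge\ M-\frac{M\ln M}{i},\tag{8}$$

where $l$ ranges over the batches.

Call a position of the current array *used* if it occurs in an optimal pair of stage $i$. If batch $l$ is last, each element of $\mathcal F_{-l}$ describes an optimal way of reaching a used position. Different elements reach different positions, since otherwise one could replace the other, contradicting (a). By (8), the number $\kappa$ of unused positions has expectation at most $M\ln M/i$.

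Under (b), $j\in U(s)$ holds exactly when $s+a_j<M$ and $j\in L(s+a_j)$. Hence, for each $j$, there are as many positions with $j\in U(s)\setminus L(s)$ as with $j\in L(s)\setminus U(s)$. The latter positions are unused by (7). A regular stage thus has at most $m\kappa$ ambiguous positions. The work at all ambiguous or unused positions is $O(m^4\kappa)$.

*Few items are scanned.* Let $s$ be a used, unambiguous position, and let $t$ be a target that uses it. Different positions $s$ give different targets $t$. We have $L(s)=U(s)=X_t\cap J'$, so every unsettled piece has items both in and outside $X_t$.

Apply Lemma 1 to $X_t$ within the first $i$ batches, and count the at most two points on the line as further exceptions. The line and the exceptions do not depend on which batch is last. The last batch therefore contains $O(D^{2/3}/i)$ exceptions in expectation. An unsettled piece either contains an exception or has points strictly on both sides of the line. The expected scanning cost charged to $t$ is thus $O(m/\sqrt G+mD^{2/3}/i)$.

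Summing over all stages, the expected time is

$$\tilde O\Bigl(MD\,Gm^{-\varepsilon}+MD/\sqrt G+Mm^4+MmD^{2/3}+Dm^3\Bigr).$$

With our choice of $m$ and $G$, this is $\tilde O(MD^{1-\varepsilon/15})$. □

### 5.2 Items with rarely used steps

The second update allows any number of items per step, provided that optimal pairs use few different steps.

**Proposition 6** *Let the steps in $J$ lie among $D\le M$ consecutive integers. Suppose that, whenever $J''$ consists of all items of $J$ whose steps lie in some given set, every finite entry of $g\oplus J''$ has an optimal pair using at most $\sigma$ different steps. Then, for every integer $1\le m\le D$, a Las Vegas algorithm computes $g\oplus J$ in expected time*

$$\tilde O\bigl(|J|+MDm^{-\varepsilon}+M\sigma m\bigr).$$

*Proof* Form batches of $m$ consecutive steps and add them in uniformly random order. Condition on the set of the first $i$ batches. For a position $t$ whose entry is finite after stage $i$, fix an optimal pair with at most $\sigma$ different steps. The entry can increase at stage $i$ only if this pair meets the last batch, which has probability at most $\sigma/i$. Summed over all stages, the expected number of increased entries is $\tilde O(M\sigma)$.

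It therefore suffices to add a batch that increases $\kappa$ entries in time $\tilde O(Mm^{1-\varepsilon}+m\kappa)$. Let $\varphi_a(i)$ be the total profit of the best $i$ items with step $a$, and let $g$ be the array before the batch. With one convolution, *mark* every position $t$ such that $g(t-a)+\varphi_a(1)>g(t)$ for some step $a$ of the batch. Then add the steps one at a time, and also mark every position whose entry increases. At most $\kappa$ positions are ever marked.

Consider step $a$, and let $h$ and $h'$ be the arrays before and after adding its items. Call $t$ a *seed* if $h(t-a)+\varphi_a(1)>h(t)$. For a seed $t$, either $t-a$ has already increased during this batch or $t$ was marked initially. All seeds are thus found by inspecting the marked positions.

Suppose that $h'(t_0)=h(t_0)$. Since $\varphi_a$ is concave with $\varphi_a(0)=0$, it is subadditive. The values of $h'$ at $t_0+a,t_0+2a,\dots$ can therefore be computed from those of $h$ at $t_0,t_0+a,\dots$ alone. In particular, within a residue class modulo $a$, every maximal run of increased entries begins at a seed.

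Process the seeds in increasing order, skipping those in runs already found. At a new seed $t$, the entry at $t_0:=t-a$ does not increase. Apply Fact 1 to the first $2,4,8,\dots$ positions of the sequence $t_0,t_0+a,\dots$, until the end of the run is found. This takes time linear in the length of the run. Each step thus costs $\tilde O(1+\kappa)$, as required. □

## 6 An exact subquadratic algorithm for the (MD-SP)

We can now prove the main result.

**Theorem 1** *Let $B$ be as in (1). The (MD-SP) can be solved*

*(i) deterministically, in $O(n+B\min\{n^2,B\log B\})$ arithmetic operations;*

*(ii) by a Las Vegas algorithm, in expected time $\tilde O(n+B^{1.9995})$, where $\tilde O$ hides a polynomial in the bit lengths of $n$, $c$, and the common denominator of $\bar y$.*

*If $\bar y$ satisfies the knapsack constraint, then $B\le2w_{\max}$.*

*Proof* Part (i) follows from Propositions 1 and 2, and the last assertion follows from (1). For part (ii), it suffices to solve the CHP. With $\varepsilon$ as in Fact 2, let

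$$\delta:=\frac{\varepsilon^2}{30+120\varepsilon+2\varepsilon^2},\qquad W:=\lceil B^{1/2-\delta}\rceil,\qquad m:=\lceil B^{\delta/\varepsilon}\rceil,\qquad\tau:=\lceil B^{3\delta+\delta/\varepsilon}\rceil.$$

After the selection of Section 3, $O(B\log B)$ items remain. We compute $F_W$ by processing the weight ranges $[\omega,2\omega)$, with $\omega=2^iW\le B$, in decreasing order.

Fix one range, and let $K:=\lfloor B/\omega\rfloor$, $Q:=3B+1$ and $M:=(K+1)Q=O(B^2/\omega)$. Store $F_{2\omega}(k,s)$ at position $kQ+s$ of an array of length $M$, with $-\infty$ elsewhere. Give item $j$ the step $Q+w_j$. A set that fits in the array has at most $K$ items, and hence weight at most $2B$. The weight coordinate thus never overflows into the next row. Adding the items of the range to this array therefore yields $F_\omega$ at the positions with $s\le B$.

We first add the best $\tau$ items of each weight, or all of them if there are fewer. This takes at most $\tau$ applications of Proposition 5 with $D=\omega$.

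We then add the remaining items by Proposition 6. To check its hypothesis, consider an optimal set with respect to the array as it was before this range. If the set contains one of the remaining items, we may assume that it also contains the best $\tau$ items of the same weight, since replacing an item by an unused better one loses nothing. As the set has at most $K$ items, the hypothesis holds with $\sigma=K/\tau$.

Since $m\le\omega$ and $K/\omega\le B^{2\delta}$, the expected time for the range is

$$\tilde O\Bigl(B^2\bigl(\tau\,\omega^{-\varepsilon/15}+m^{-\varepsilon}+B^{2\delta}m/\tau\bigr)\Bigr).$$

The second and third terms in the inner parentheses are $O(B^{-\delta})$. So is the first, because $\omega\ge B^{1/2-\delta}$ and

$$3\delta+\frac\delta\varepsilon-\Bigl(\frac12-\delta\Bigr)\frac\varepsilon{15}=-\delta.$$

There are $O(\log B)$ ranges, so $F_W$ is computed in expected time $\tilde O(B^{2-\delta})$. Proposition 4 completes the solution in time $\tilde O(B^{3/2}W)=\tilde O(B^{2-\delta})$. For $\varepsilon=0.166$, we have $\delta>0.0005$. □

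## 7 The point-to-hyperplane distance knapsack problem

Given integer profits, an integer $\alpha\le0$ and a positive integer $\ell$, the problem (PHD-KP$_\ell$) of [4] maximizes $(p(S)+\alpha)^\ell/|S|$ over the nonempty sets with $w(S)\le c$ and $p(S)+\alpha\ge0$. It is solved in [4] in $O(n^2c)$ operations. Our algorithms apply to it as well.

**Corollary 1** *For fixed finite $\ell$, positive weights and $c\ge2$, the (PHD-KP$_\ell$) can be solved deterministically in $O(n+c^2\log c)$ arithmetic operations. It can also be solved by a Las Vegas algorithm in expected time $\tilde O(n+c^{1.9995})$, with polynomial dependence on the bit length of the data.*

*Proof* Solve the CHP with $B=c$ and $e\equiv0$. Suppose that the problem is feasible, and let $\lambda\ge0$ be the maximum of $(p(S)+\alpha)/|S|^{1/\ell}$. The function $(k,z)\mapsto z+\alpha-\lambda k^{1/\ell}$ is convex and increasing in $z$. It vanishes at the point $(|S|,p(S))$ of an optimal set, and is nonpositive at the vertex $(0,0)$.

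The optimal point has positive cardinality and lies on or below a convex combination of vertices. The function is therefore nonnegative at some vertex with $k\ge1$, and that vertex is optimal. □

## 8 Conclusions

We have shown that a cover inequality of maximum depth can be separated exactly in expected time near-linear in the number of items plus truly subquadratic in the capacity, up to a polynomial in the bit lengths of the data and of the point's common denominator. At points satisfying the knapsack constraint, the largest weight takes the place of the capacity.

The algorithm of Theorem 1(i) is elementary. The algorithm of Theorem 1(ii) relies on fast convolution and is of theoretical interest. We have not optimized its exponent or carried out computational experiments.

Two questions remain open. The first is whether the exponent can be lowered to that of $(\min,+)$-convolution, as is possible for maximum-violation separation. The second is whether the (MD-SP) can be solved in time $\tilde O(n\Phi)$ when $n$ is much smaller than $\Phi$.
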